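# The Two-party Geometric Mechanism with Active Security in an Expected Logarithmic Number of Large-Modulus Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

Meisingseth, Rechberger and Schmid showed that two parties with an arithmetic black box can run the geometric mechanism with active security, and thereby satisfy $(\varepsilon,0)$-SIM\*-CDP with the accuracy of the central model. For noise of scale $1\le\lambda\le 2^s$ and error $2^{-\Omega(s)}$, their protocol makes $O(\lambda s^2)$ calls to the box per sample. Bitwise sampling makes $O(s\log(\lambda s))$.

We realise the same ideal functionality in the same model, against static active corruptions, with $O(\log(\lambda s))$ calls and $O(1)$ rounds for a single noise sample. These bounds hold in expectation when the parties follow the protocol, and no execution spends more than $O(s)$ calls on the noise. The modulus of the box must have at least $300s$ bits. If a corrupted party may add an offset to the other party's output, which does not affect privacy, the expected number of calls drops to an absolute constant.

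We also prove that, already for a sum and $\lambda\ge1$, a statistically secure protocol must enter $\Omega(s)$ bits into the box in expectation. Hence a sampler whose inputs are bits needs $\Omega(s)$ calls, and constant cost needs a modulus of $\Omega(s)$ bits. The results are asymptotic, and we do not report an implementation.

**Keywords:** Differential privacy, Two-party computation, Geometric mechanism, Arithmetic black box, UC-security

## 1 Introduction

Two dataholders who do not trust each other can obtain the accuracy of central-model differential privacy (DP) by computing a DP mechanism under secure multiparty computation (MPC) [7, 21]. For this they must generate noise that neither of them knows or can influence. When the query is simple, this step can dominate the cost of the protocol.

Meisingseth, Rechberger and Schmid [19], henceforth *MRS*, gave a definition of computational DP suited to this approach, SIM\*-CDP. Their main theorem states that a protocol built on the sampler of Eriguchi et al. [8] satisfies the definition for the truncated geometric mechanism. They measure cost in calls to an *arithmetic black box* (ABB), which computes on secret bits and on secret integers modulo $q$. One sample takes $O(Bd)$ calls, where $B$ bounds the noise and $d$ is the precision of the biased coins. Their suggested parameters are $B=d=\kappa=\lceil\log_2q\rceil$, which gives $\Theta(\kappa^2)$ calls. We show that for these parameters an expected $O(\log\kappa)$ calls suffice.

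**The cost of one sample.** The usual way to resist active corruptions is to XOR bits from both parties into fair coins and to compute the noise from these. A geometric variable has events of probability about $2^{-s}$, so this approach needs $\Omega(s)$ coins to reach error $2^{-s}$. In Section 3 we prove that the bound survives interaction, rejection sampling and the passage to expected cost. To get below it, the parties must contribute large numbers, and the protocol must stay secure when one of them chooses these numbers maliciously.

**Sampling by opening.** Our sampler is easiest to describe over the reals. Each party picks a random unit vector in $\mathbb R^3$. By a theorem of Archimedes, the inner product $U$ of the two vectors is uniform on $[-1,1]$, even when one of them is fixed. Then $G=\lfloor-\lambda\ln|U|\rfloor$ is a geometric variable unknown to both parties.

We never compute this logarithm securely. The parties hold a random integer $X$ together with $e^{X/\lambda}$, which is cheap because each can exponentiate its own summand of $X$ locally. They open $e^{X/\lambda}U$ and take the logarithm in public, which gives $X-G$. Subtracting this from the stored $X$ gives $G$. If $X-G$ is far from the ends of its range, it reveals almost nothing about $G$. Otherwise the parties try again.

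Most of the work lies in making this actively secure modulo $q$. The constant-cost range test that we use shows only that a value is a *fraction* with small numerator and denominator. A corrupted party can enter, say, half-integers with constant probability of going undetected. We show that a little randomness in the low-order digits of every factor makes such inputs harmless.

**Contributions:** Let $1\le\lambda\le2^s$. The first two results assume $q\ge2^{300s}$ and have error $O(s2^{-s})$, in addition to the truncation error $e^{-B/\lambda}$ that is also present in MRS. Expected costs refer to honest executions.

- We realise the functionality of MRS with active security, spending an expected $O(\log(\lambda s))$ calls and at most $O(s)$ calls on the noise (Theorem 5.1). In their notation, $O(Bd)$ becomes an expected $O(\log B)$ whenever $q$ is superpolynomial (Corollary 5.2).
- We obtain $(\varepsilon,0)$-SIM\*-CDP with an expected $O(1)$ calls for the noise, for a functionality that lets an actively corrupted party shift the other party's output (Theorem 5.3). Against passive corruptions this protocol realises the unchanged functionality.
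- We prove that statistically secure protocols for a noisy sum enter $\Omega(s)$ bits into the box in expectation (Theorem 3.2).

**Related works.** Dwork et al. [7] observed that the binary digits of a geometric variable are independent, so that $O(\log(\lambda s))$ biased coins suffice, each costing $O(s)$ gates. The benchmark of Fu and Wang [10] found this bitwise approach to be the most efficient actively secure one, and it also underlies their recent sampler [11]. Champion, shelat and Ullman [4] reduced the cost per coin to $O(\log s)$ when amortised over a large batch. Other protocols use finite-precision samplers [15] or table lookups [9, 16, 20]. We know of no earlier two-party protocol in the ABB model that generates one sample with $o(s)$ calls.

| Sampler | Calls per sample | Remark |
|---|---|---|
| Eriguchi et al., MRS [8, 19] | $O(\lambda s^2)$ | |
| Bitwise [7, 11] | $O(s\log(\lambda s))$ | |
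| Champion et al. [4] | $O(\log s\cdot\log(\lambda s))$ | amortised |
| Theorem 5.1 | $O(\log(\lambda s))$ | expected, $q\ge2^{300s}$ |
| Theorem 5.3 | $O(1)$ | expected, $q\ge2^{300s}$, offset allowed |

*Table 1: Cost at error $2^{-\Omega(s)}$, for $1\le\lambda\le2^s$.*

The table uses the cost measure of MRS. Most calls of the earlier samplers act on bits, whereas ours act on elements of $\mathbb Z_q$. The saving is thus in the number of secure operations, and we make no claim about concrete running time. Adding noise that each party samples locally also has constant cost, but a corrupted party can subtract its own part, so either privacy or accuracy falls short of the central model [10].

Several of our ingredients are known. The range test and its guarantee of short fractions come from Couteau et al. [5, 6], and bounding a value by means of squares goes back to Boudot [2]. Opening a multiplicatively masked value is due to Bar-Ilan and Beaver [1]. Kelkar et al. [14] exponentiate additive shares locally, and Lyubashevsky [18] rejects masked values that fall near the boundary. Kopp and Wiltshire-Gordon [17] study hidden coins made from non-uniform private sources, and Genkin et al. [12] study security up to additive attacks. Our lower bound uses the standard rectangle property of protocols. Entropic lower bounds for statistically secure computation are given in [22].

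## 2 Preliminaries and Notation

We write $SD$ for statistical distance and $\|\cdot\|$ for the Euclidean norm. Elements of $\mathbb Z_q$ are identified with the integers in $[-q/2,q/2)$. All parameters may depend on the security parameter $\kappa$, and are integers or rationals of bit length polynomial in $\kappa$.

### 2.1 Secure Computation

We use UC-security [3] with static corruptions, in the $\mathcal F_{ABB}$-hybrid world of MRS. The box stores bits and elements of $\mathbb Z_q$, where $q$ may be a prime or a power of two. It takes inputs, computes affine combinations and products within either domain, converts bits to elements of $\mathbb Z_q$, and opens stored values.

A command is executed, and acknowledged, when both parties issue it. A corrupted party sees an opened value first and may then abort. Our protocols also send some short challenges in the clear, and we count each of these as a call. An honest party aborts on any malformed message.

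The functionality $\mathcal F^{\mathcal M}_{SFE}$ receives the two parts of a database $D$, draws one sample $z\leftarrow\mathcal M(D)$ and gives it to both parties. A corrupted party receives $z$ first and decides whether the other party receives $z$ or $\bot$.

### 2.2 Differential Privacy

A mechanism $\mathcal M$ is $(\varepsilon,0)$-SDP (statistically differentially private) if $\mathbb P(\mathcal M(D)\in S)\le e^\varepsilon\,\mathbb P(\mathcal M(D')\in S)$ for all sets $S$ and adjacent $D,D'$. For the view of an adversary, $D$ and $D'$ differ in the data of the honest party.

**Definition 2.1 (SIM\*-CDP [19]).** A protocol is $(\varepsilon,0)$-SIM\*-CDP for a functionality $\mathcal F$ if it UC-realises $\mathcal F$ and every ideal-world adversary has an $(\varepsilon,0)$-SDP view.

Throughout, $f:\mathbb Z_q^{2N}\to\mathbb Z_q$ is a query given by an arithmetic circuit of polynomial size. It has sensitivity $\Delta f>0$ for a fixed adjacency notion, and $f^{max}=\max_D|f(D)|$. We put
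$$\lambda=\Delta f/\varepsilon,\qquad \rho=e^{1/\lambda}.$$
MRS print the reciprocal of this $\lambda$, but $\Delta f/\varepsilon$ is the value for which the mass function below gives $\varepsilon$-DP.

**Definition 2.2 (Geometric mechanism [13]).** The distribution $\mathsf G_\lambda$ gives mass $(1-\rho^{-1})\rho^{-g}$ to each integer $g\ge0$. The difference $Z$ of two independent samples satisfies
$$\mathbb P(Z=z)=\frac{\rho-1}{\rho+1}\,e^{-|z|/\lambda}.$$
The range-truncated geometric mechanism $\hat f(D)$ outputs the integer in $[-q/2,q/2)$ nearest to $f(D)+Z$.

The mechanism $\hat f$ is $(\varepsilon,0)$-SDP. Indeed, a shift by at most $\Delta f$ changes each mass of $Z$ by a factor of at most $e^\varepsilon$, and truncation is post-processing.

## 3 The Limits of Sampling from Fair Coins

### 3.1 The Existing Result

**Theorem 3.1 (Theorem 6.1 of MRS, with its cost analysis).** *Let $q>2f^{max}+2B$, and let $e^{-B/\lambda}$ and $B2^{-d}$ be negligible. There is an $(\varepsilon,0)$-SIM\*-CDP protocol for $\mathcal F^{\hat f}_{SFE}$ in the $\mathcal F_{ABB}$-hybrid world that spends $O(Bd)$ calls on the noise.*

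Here $B$ and $d$ must be polynomially bounded for the protocol to be efficient. Apart from their data, the parties enter only bits into the box.

### 3.2 A Lower Bound

Consider any protocol in the $\mathcal F_{ABB}$-hybrid world, with unlimited communication in the clear. Its *transcript* consists of the messages, the commands to the box without the values entered, and the opened values. As usual, the transcript so far determines which step comes next.

Assign to each input command a finite set, determined by the transcript so far, that contains every value an honest party might enter there. The *input length* of an execution is the sum of the binary logarithms of the sizes of these sets. Thus a bit contributes at most $1$, and any input at most $\log_2q$.

We say that the protocol computes $\mathcal M$ with *passive error* $\delta$ if there are randomised maps $S_1,S_2$ with the following property. For $i=1,2$ and all data $(D_1,D_2)$, the pair (view of party $i$, output of party 1) is within statistical distance $\delta$ of $(S_i(D_i,z),z)$, where $z\leftarrow\mathcal M(D_1,D_2)$.

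**Theorem 3.2.** *Let $\lambda\ge1$, $0<\delta\le1/200$, $n=\lfloor\lambda\ln(1/(200\delta))\rfloor$ and $q>4n$. Suppose that a protocol computes the range-truncated geometric mechanism of scale $\lambda$ for the sum of two counts $D_1,D_2\in\{0,n\}$, with passive error $\delta$. Then its expected input length on the data $(0,n)$ is at least $\frac14\log_2(1/\delta)-4$.*

All proofs are in Appendix A. If the parties enter only their counts and bits, the theorem gives $\Omega(\log(1/\delta))$ expected calls, whatever the modulus. For arbitrary protocols it gives $\Omega(\log(1/\delta)/\log q)$ expected calls.

## 4 A New Sampler for Geometric Noise

### 4.1 Parameters

Fix an integer $s\ge10$ and put
$$K=2^s,\qquad H=K^4,\qquad F=K^{50},\qquad W=K^{48}F^4 .$$
In this section we assume that
$$q\ge K^{300},\qquad 1/\ln K<\lambda\le K .$$
Let $L=2^\ell$ be the least power of two with $L\ge\lambda\ln K$, and let $\Lambda=\rho^L$. Then
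$$1\le\ell\le2s,\qquad \rho<K\le\Lambda<K^2 .$$

Real numbers are represented at scale $F$. We write $\mathrm{rd}(r)$ for an integer within distance $1$ of $r$. For rational $y>0$, we write $\mathrm{Lg}(y)$ for the ceiling of an approximation of $\lambda\ln y$ with error at most $K^{-2}$. Both are computed by fixed deterministic polynomial-time procedures.

### 4.2 Testing That Inputs Are Short

**Definition 4.1 (Short lists).** A list $y_1,\dots,y_n\in\mathbb Z_q$ with bounds $M_1,\dots,M_n$ is *short* if there are an integer $1\le v<K$ and rationals $\bar y_i$, called *lifts*, such that for every $i$
$$v\bar y_i\in\mathbb Z,\qquad v\bar y_i\equiv vy_i\pmod q,\qquad |v\bar y_i|\le4K^2M_i .$$

We do not require $v$ to be invertible modulo $q$. All bounds $M_i$ that we use are powers of two and at most $W$.

**Procedure Test** (for a stored list known to one party, the prover)

1. The prover enters independent masks $m_i$, uniform in $\{0,\dots,K^2M_i-1\}$.
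2. The other party then sends a uniform challenge $c\in\{0,\dots,K-1\}$.
3. The values $cy_i+m_i$ are opened. The parties abort unless $|cy_i+m_i|\le2K^2M_i$ for all $i$.

**Lemma 4.2.** *If the prover is honest and $|y_i|\le M_i$ for all $i$, then the test passes, and for every challenge the opened values are within distance $n/K$ of the masks. A list that is not short passes against an honest challenger with probability at most $1/K$.*

### 4.3 One Trial

A party prepares its *contribution* by drawing, independently,

- an exponent $a$, uniform in $\{0,\dots,L-1\}$;
- a point $\xi$, uniform on the unit sphere of $\mathbb R^3$;
- $h_1,\dots,h_4,\eta$, uniform in $\{0,\dots,H-1\}$, and $w$, uniform in $\{0,\dots,W-1\}$.

It sets
$$x_i=\mathrm{rd}(F\xi_i)+h_i\quad(i=1,2,3),\qquad A=\mathrm{rd}(F\rho^a)+h_4,\qquad A'=\mathrm{rd}(F\rho^{-a}).$$
The contribution is $(x,A,A',\eta,w)$. Its *test list* and the corresponding bounds are
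$$\big(x_1,x_2,x_3,\ A',\ A,\ \eta,\ w,\ \|x\|^2-F^2,\ AA'-F^2\big),$$
$$\big(2F,2F,2F,\ 2F,\ 2K^2F,\ H,\ W,\ K^5F,\ K^5F\big).$$

Preparing a contribution takes strict polynomial time. Write $\xi=(\sqrt{1-\zeta^2}\cos2\pi\vartheta,\ \sqrt{1-\zeta^2}\sin2\pi\vartheta,\ \zeta)$, with $\zeta$ uniform in $[-1,1]$ and $\vartheta$ uniform in $[0,1]$. This map is Hölder continuous with exponent $1/2$, so $\mathrm{rd}(F\xi_i)$ can be computed from the first $O(s)$ binary digits of $\zeta$ and $\vartheta$. The remaining digits occur only in the analysis.

**Procedure Trial** (superscripts name the parties)

1. Each party enters a fresh contribution and four random bits. The bits are XORed pairwise and converted, which gives the digits of a secret $j\in\{0,\dots,15\}$. The box computes $C_j=\mathrm{rd}(F\Lambda^j)$ as a multilinear polynomial in these digits.
2. The box computes both test lists, and Test is run on each.
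3. The box computes and opens
$$V=A^{(1)}A^{(2)}\big(C_j+\eta^{(1)}+\eta^{(2)}\big)\big\langle x^{(1)},x^{(2)}\big\rangle+w^{(1)}+w^{(2)} .$$
4. The trial is *accepted* if $V\ne0$ and $k:=\mathrm{Lg}(|V|/F^5)$ satisfies $6L<k\le11L$.

A contribution is called short if its test list is. Its *multiplier* is then $\mu=|\bar A|/F$. We say that $\mu$ *matches* an integer $b$ if $|\lambda\ln\mu-b|\le K^{-2}$. There is at most one such $b$.

**Lemma 4.3.** *An honest contribution obeys its bounds, so it is short with $v=1$, and its multiplier matches its exponent. Every short contribution satisfies*
$$\big|\|\bar x\|-F\big|\le4K^7,\qquad K^{-3}\le\mu\le K^5 .$$
*The lift $\bar A$ is determined by $A$ alone, in any short list where $A$ has the bound $2K^2F$, and it can be computed from $A$ in polynomial time.*

The next lemma is the core of the analysis.

**Lemma 4.4.** *Fix the four bits and a short contribution of one party, with multiplier $\mu$. Let the other party draw its bits and contribution honestly, with exponent $a$, and let $V$ be as in step 3. Put $X=a+Lj$ and, on acceptance, $k'=\mathrm{Lg}(|V|/(\mu F^5))$. Then:*

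*(a) $\mathbb E\big[\mathbf 1_{\rm accepted}\cdot SD(\text{law of }X-k'\text{ given }V,\ \mathsf G_\lambda)\big]\le14/K$.*

*(b) If $\mu$ matches $b$, then $\mathbb P(\text{accepted and }k\ne k'+b)\le7/K$.*

*(c) If the fixed contribution is an honest one, then the trial is accepted with probability at least $1/4$.*

### 4.4 Certifying the Exponents

Part (a) assumes no relation between the corrupted party's multiplier and its exponent. A false exponent only shifts the result, by an amount that this party knows. The next procedure rules out such a shift. It is the only step whose cost is not constant, and it is run only after a trial has been accepted.

**Procedure Cert** (for a party with exponent $a$ and stored value $A$)

1. The party enters the binary digits $\beta_0,\dots,\beta_{\ell-1}$ of $a$ as bits. They are converted, and $\sum_i2^i\beta_i$ is stored as its exponent.
2. It enters $S_i=\mathrm{rd}(F\rho^{\,a\bmod2^i})$ for $0<i<\ell$. Put $S_0=F$ and $S_\ell=A$.
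3. For $0\le i<\ell$, the box computes
$$g_i=F+\beta_i\big(\mathrm{rd}(F\rho^{2^i})-F\big),\qquad r_i=FS_{i+1}-g_iS_i .$$
4. Test is run on the list consisting of $S_1,\dots,S_\ell$, with bounds $2K^2F$, and $r_0,\dots,r_{\ell-1}$, with bounds $K^5F$.

**Lemma 4.5.** *For an honest party, the list in step 4 obeys its bounds. For any party, if this list and its contribution are both short, then its multiplier matches its stored exponent.*

### 4.5 The Sampler

**Procedure Sample**

1. Repeat Trial until one is accepted. Abort after $3s$ rejections.
2. Each party enters its exponent from the accepted trial. In *certified mode* it does so through Cert. In *plain mode* it enters one element of $\mathbb Z_q$.
3. Store $R=a^{(1)}+a^{(2)}+Lj-k$.

**Proposition 4.6.** *Let an unbounded active adversary corrupt one party in Sample. There is a polynomial-time computable function $\sigma$ of its view, with values in $\mathbb Z_q$, such that*
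$$SD\big((\mathsf{VIEW},R),\ (\mathsf{VIEW},G^\circ+\sigma)\big)\le133s/K .$$
*Here the view includes the values that the adversary entered, $G^\circ\sim\mathsf G_\lambda$ is independent of the view, and both second components are $\bot$ after an abort. In certified mode, and in either mode if the adversary is passive, the bound holds with $\sigma=0$.*

## 5 A Protocol for the Geometric Mechanism

**Protocols $\pi_{\rm cert}$ and $\pi_{\rm plain}$**

*Noise sampling:* Run Sample twice in succession, in certified or plain mode respectively, to store $R_1$ and $R_2$. If $\lambda\le1/\ln K$, skip this and put $R_1=R_2=0$.

*Finishing:* The parties enter their data. The box computes and opens $f(D)+R_1-R_2$, and both parties output this value.

Our main result is the following.

**Theorem 5.1.** *Let $s\ge10$ and $B\ge1$ be integers with*
$$\lambda=\Delta f/\varepsilon\le2^s,\qquad q\ge2^{300s},\qquad q>2f^{max}+2B .$$
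*Then $\pi_{\rm cert}$ runs in strict polynomial time and realises $\mathcal F_{SFE}^{\hat f}$ in the $\mathcal F_{ABB}$-hybrid world against static active corruptions. The simulator is efficient, and even an unbounded environment has advantage at most*
$$300s2^{-s}+e^{-B/\lambda}.$$
*If this quantity is negligible, then $\pi_{\rm cert}$ is $(\varepsilon,0)$-SIM\*-CDP for $\mathcal F^{\hat f}_{SFE}$.*

*When both parties follow the protocol, noise sampling takes an expected $O(\log(2+\lambda s))$ calls and an expected $O(1)$ rounds. In every execution it takes $O(s)$ calls.*

**Corollary 5.2.** *Assume the hypotheses of Theorem 3.1, with $B\ge2$ polynomially bounded, and let $q=\kappa^{\omega(1)}$. Then its conclusion holds with an expected $O(\log B)$ calls for the noise in honest executions.*

**Parameter choices.** Take $\kappa=\lceil\log_2q\rceil$, constant $\lambda$ and $B=d=\kappa$, as MRS do, and let $s=\lfloor\log_2(q)/300\rfloor$. Both protocols then have error $2^{-\Omega(\kappa)}$, with different constants in the exponent. The cost of the noise falls from $\Theta(\kappa^2)$ to $O(\log\kappa)$ in expectation and $O(\kappa)$ in the worst case. We chose the exponent 300 to keep the estimates simple and have not optimised it.

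### 5.1 Privacy at Constant Cost

Let $\mathcal F^{\hat f}_{\rm off}$ be $\mathcal F^{\hat f}_{SFE}$ with one change. An actively corrupted party submits an offset $\sigma\in\mathbb Z_q$ together with its data, and the honest party's output, if delivered, is $z+\sigma$. The adversary learns exactly what it learns from $\mathcal F^{\hat f}_{SFE}$, but it can spoil the accuracy of the honest party's output.

**Theorem 5.3.** *Under the hypotheses of Theorem 5.1, and with the same error, $\pi_{\rm plain}$ realises $\mathcal F^{\hat f}_{\rm off}$ against static active corruptions and $\mathcal F^{\hat f}_{SFE}$ against passive ones. If the error is negligible, then $\pi_{\rm plain}$ is $(\varepsilon,0)$-SIM\*-CDP for $\mathcal F^{\hat f}_{\rm off}$.*

*When both parties follow the protocol, the expected numbers of calls and rounds for the noise are bounded by an absolute constant. In every execution the noise takes $O(s)$ calls.*

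By Theorem 3.2, for $\lambda\ge1$ no protocol has constant expected cost at statistical error $2^{-\Omega(s)}$ for sums unless $\log q=\Omega(s)$. The modulus length in Theorem 5.3 is therefore optimal up to a constant factor.

## 6 Conclusion and Outlooks

With a modulus of $\Theta(s)$ bits, one sample for the geometric mechanism needs only an expected logarithmic number of secure operations. If only privacy is required against active corruptions, an expected constant number suffices.

We do not know whether the logarithmic cost of Theorem 5.1 is necessary, since Theorem 3.2 gives only a constant lower bound for such a modulus. It is also open whether our expected bounds can be achieved in the worst case, and whether the modulus can be made small enough for the sampler to compete in practice.

## A Proofs

We use $K\ge1024$ to absorb numerical constants. We also use that shifting a uniform variable on $M$ consecutive integers by an integer $t$ changes its law by at most $|t|/M$ in statistical distance.

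### A.1 Proof of Theorem 3.2

**Proof overview.** On the data $(0,0)$, an output of at least $n$ is rare. When it occurs, each party's view must look as if the other party held $n$. We show that with a short input length such executions cannot be rare.

**Proof.** Append the output $z$ of party 1 to the transcript $\tau$ as a last message. Let $x,y$ be the lists of values entered by the two parties, let $m(\tau)$ be the input length, and let $\bar m$ be its expectation on $(0,n)$. Write $P_{D_1D_2}$ for the law of $(\tau,x,y)$, and $Q_{D_1D_2}$ for this law conditioned on $\mathcal E=\{z\ge n\}$. Put $Q=Q_{00}$.

*The conditioned views are close.* For the ideal mechanism on $(0,0)$, the event $\mathcal E$ has probability $p=\rho^{-n}/(1+\rho^{-1})$. The choice of $n$ and $\rho\le e$ give $100\delta\le p\le544\delta$. On $(0,n)$ and $(n,0)$ it has probability $1/(1+\rho^{-1})\ge\max(p,1/2)$. Hence
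$$P_{00}(\mathcal E)\le545\delta,\qquad P_{0n}(\mathcal E),\ P_{n0}(\mathcal E)\ge0.495 .$$
In all three cases the ideal output, conditioned on $\mathcal E$, is the truncation of $n+G$ with $G\sim\mathsf G_\lambda$.

If two laws are at distance at most $\delta$, and an event has probability at least $p$ under one of them, then the conditioned laws are at distance at most $2\delta/p$. Comparing with $S_1(0,z)$ twice, we find that the $(\tau,x)$-marginals of $Q$ and $Q_{0n}$ are within $4\delta/p\le0.04$. The same holds for the $(\tau,y)$-marginals of $Q$ and $Q_{n0}$.

*The rectangle property.* Let $\phi_{D_1}(\tau,x)$ be the probability that party 1 produces its part of $\tau$ and enters $x$, when it is fed the rest of $\tau$. Define $\psi_{D_2}(\tau,y)$ likewise for party 2, and let $\phi_{D_1}(\tau)$ and $\psi_{D_2}(\tau)$ be the sums over $x$ and $y$. Then $P_{D_1D_2}(\tau,x,y)$ equals $\phi_{D_1}(\tau,x)\psi_{D_2}(\tau,y)$ if the opened values in $\tau$ are those that $x,y$ produce, and it is $0$ otherwise. So for every triple in the support of $P_{00}$,
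$$P_{0n}(\tau,x)\,P_{n0}(\tau,y)\le\phi_0(\tau,x)\psi_n(\tau)\,\phi_n(\tau)\psi_0(\tau,y)=P_{00}(\tau,x,y)\,\phi_n(\tau)\psi_n(\tau).\tag{1}$$

On that support put $\nu(\tau,x,y)=2^{-m(\tau)}\phi_n(\tau)\psi_n(\tau)$. Consider a run on the data $(n,n)$ in which the box replaces each input by a uniform element of the assigned set. Then $\nu(\tau,x,y)$ is the probability that the transcript is $\tau$ and the replacements are $x,y$. These events are disjoint, so $\nu$ has total mass at most $1$.

*A typical rare execution.* Draw $(\tau,x,y)$ from $Q$, and consider four conditions.

- $m(\tau)\le4\bar m$. By Markov's inequality this fails with probability at most $0.25/0.495+0.04<0.55$.
- $Q_{0n}(\tau,x)\ge Q(\tau,x)/2$. This fails with probability at most $2\cdot0.04$.
- $Q_{n0}(\tau,y)\ge Q(\tau,y)/2$. This also fails with probability at most $0.08$.
- $\nu(\tau,x,y)\le4Q(\tau,x,y)$. This fails with probability at most $1/4$.

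The failure probabilities sum to less than $1$. Fix a triple of mass $u=Q(\tau,x,y)>0$ that meets all four conditions. The left side of (1) is at least $(0.495u/2)^2\ge u^2/17$. The right side is at most $545\delta u\cdot2^{4\bar m}\cdot4u$. Therefore $2^{4\bar m}\ge2^{-16}/\delta$. ∎

### A.2 Proof of Lemma 4.2

For an honest prover, $|cy_i+m_i|\le KM_i+K^2M_i\le2K^2M_i<q/2$. Each mask is shifted by at most $KM_i$, which changes its law by at most $1/K$.

Now fix any list and any masks, and suppose that two challenges $c>c'$ both pass. Put $v=c-c'$, and let $v\bar y_i$ be the difference of the two integers opened in position $i$. This shows that the list is short. So a list that is not short passes for at most one of the $K$ challenges. ∎

### A.3 Proof of Lemma 4.3

An honest contribution has $|x_i-F\xi_i|\le H$ and $|A-F\rho^a|\le H$, with $1\le\rho^a<K^2$. This gives the first seven bounds. Since $\|x-F\xi\|\le2H$, we also have
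$$\big|\|x\|^2-F^2\big|\le8HF\le K^5F,\qquad|AA'-F^2|\le K^2F+HF+H\le K^5F .$$
Further, $|\mu\rho^{-a}-1|\le H/F$, so $|\lambda\ln\mu-a|\le2KH/F\le K^{-2}$.

For a short contribution, let $\bar n_1,\bar n_2$ be the lifts of the last two entries of the test list. Modulo $q$,
$$v^2\bar n_1\equiv\|v\bar x\|^2-v^2F^2,\qquad v^2\bar n_2\equiv(v\bar A)(v\bar A')-v^2F^2 .$$
All four sides are integers of absolute value at most $K^8F^2<q/2$, so both congruences are equalities. Thus $\|\bar x\|^2$ and $\bar A\bar A'$ are within $4K^7F$ of $F^2$. The first fact gives $|\|\bar x\|-F|\le4K^7$. The second, with $|\bar A'|\le8K^2F$, gives $\mu\ge1/(16K^2)\ge K^{-3}$. The bound $|\bar A|\le8K^4F$ gives $\mu\le K^5$.

Finally, $\bar A=A-qt/v$ for some integer $t$, and $|A/q-t/v|=|\bar A|/q<1/(2K^2)$. Distinct fractions with denominators below $K$ differ by more than $K^{-2}$, so $t/v$ is unique. By Legendre's theorem, a fraction $t/v$ at distance less than $1/(2v^2)$ from a number is a convergent of its continued fraction. Hence the Euclidean algorithm finds $t/v$, and with it $\bar A$. ∎

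### A.4 Proof of Lemma 4.4

**Proof overview.** We couple the trial with an experiment over the reals. In that experiment, the only effect of the fixed party's denominators is an independent coin that may force a rejection. We then compute the posterior law of the noise there.

**Proof.** Mark the fixed party's values, read as integers, with a star. Mark their lifts with a bar, and let $v$ be the common denominator. Unmarked values belong to the honest party.

Put $\hat x=\operatorname{sgn}(\bar A)\,\bar x/\|\bar x\|$ and
$$U=\langle\hat x,\xi\rangle,\qquad T=\rho^XU .$$
By Archimedes' theorem, the projection of a uniform point of the unit sphere in $\mathbb R^3$ on a fixed unit vector is uniform on $[-1,1]$. So $U$ has this law. It is independent of $X$, which is uniform on $\{0,\dots,16L-1\}$.

Since $\rho^{K^{-2}}\le2$, acceptance implies
$$\Lambda^6/2\le|V|/F^5\le2\Lambda^{11}.\tag{2}$$

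*Step 1: approximation.* Put $C=C_j+\eta$ and $\mathbf u=(A,C,x_1,x_2,x_3)$, and define
$$P^*(\mathbf u)=A^*A\,(C+\eta^*)\langle x^*,x\rangle+w^*,\qquad \bar P(\mathbf u)=\bar AA\,(C+\bar\eta)\langle\bar x,x\rangle+\bar w .$$
Then $V\equiv P^*(\mathbf u)+w\pmod q$.

We have $|\bar\eta|\le4K^6$, $|\|\bar x\|-F|\le4K^7$ and $|\langle\hat x,x\rangle-FU|\le2H$. Hence the three numbers
$$A/F,\qquad(C+\bar\eta)/F,\qquad\operatorname{sgn}(\bar A)\langle\bar x,x\rangle/F^2$$
are within $K^8/F$ of $\rho^a$, $\Lambda^j$ and $U$ respectively. The latter are bounded in absolute value by $K^2$, $K^{30}$ and $1$. So the product of the three numbers is within $7K^{32}\cdot K^8/F\le K^{41}/F$ of $T$. Multiplying by $\mu F^5\le K^5F^5$ gives
$$|\bar P(\mathbf u)-\mu F^5T-\bar w|\le K^{46}F^4.\tag{3}$$
With $|T|\le K^{32}$ and $|\bar w|\le4K^2W$, it follows that
$$|\bar P(\mathbf u)+w|\le K^{38}F^5=K^{288}.\tag{4}$$

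*Step 2: denominators.* Let $\theta(\mathbf u)=(P^*(\mathbf u)-\bar P(\mathbf u))/q$. We have
$$v^3P^*(\mathbf u)=(vA^*)\,A\,(vC+v\eta^*)\,\langle vx^*,x\rangle+v^2(vw^*),$$
and the same formula holds with bars. So $v^3P^*$ and $v^3\bar P$ are integer polynomials in $\mathbf u$ whose coefficients agree modulo $q$. Thus $v^3\theta$ is an integer polynomial, and whether $\theta(\mathbf u)$ is an integer depends only on $\mathbf u\bmod v^3$. There are two cases.

- If $\theta(\mathbf u)\in\mathbb Z$, then $\bar P(\mathbf u)$ is an integer, and (4) gives $V=\bar P(\mathbf u)+w$.
- Otherwise $\theta(\mathbf u)$ is at distance at least $v^{-3}$ from $\mathbb Z$. Then (4) gives $|V|\ge q/v^3-K^{288}\ge K^{296}$, and the trial is rejected by (2).

Let $\gamma$ be the fraction of residue vectors modulo $v^3$ for which $\theta$ is an integer. Given $\omega=(a,j,\xi)$, the five coordinates of $\mathbf u$ are independent, and each is uniform on $H$ consecutive integers. So $\mathbf u\bmod v^3$ is within $5v^3/H\le5/K$ of uniform, and
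$$|\mathbb P(\theta(\mathbf u)\in\mathbb Z\mid\omega)-\gamma|\le5/K\quad\text{for every }\omega.\tag{5}$$

*Step 3: the ideal trial.* The ideal trial uses the same $\omega$, an independent coin that shows heads with probability $\gamma$, and an independent $w'$ distributed as $w$. It sets
$$V'=\lfloor\mu F^5T+\bar w\rfloor+w'.$$
It is accepted if the coin shows heads and $V'$ passes the rule in step 4 of Trial.

By (5), the coin can be coupled with the event $\theta(\mathbf u)\in\mathbb Z$, with failure probability at most $5/K$. Given $\omega$ and $\mathbf u$ with $\theta(\mathbf u)\in\mathbb Z$, inequality (3) lets us couple $w$ and $w'$ so that $V=V'$, except with probability $(K^{46}F^4+1)/W\le1/K$. Hence, except with probability $6/K$, either both trials are rejected, or both are accepted and $V=V'$.

*Step 4: rounding in the ideal trial.* The variable $-\lambda\ln|U|$ is exponential with mean $\lambda$. Write it as $G+\Phi$, with $G$ an integer and $\Phi\in[0,1)$. Its density factorises, so $G\sim\mathsf G_\lambda$, and $G$, $\Phi$, $\operatorname{sgn}U$ and $X$ are independent. The density of $\Phi$ is at most
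$$\frac{1/\lambda}{1-e^{-1/\lambda}}\le1+1/\lambda\le1+\ln K .$$
Call $\Phi$ *good* if $3K^{-2}<\Phi<1-3K^{-2}$. It fails to be good with probability at most $6K^{-2}(1+\ln K)\le1/K$.

Put $Y=X-G$, so that $\lambda\ln|T|=Y-\Phi$. We always have
$$|V'/F^5-\mu T|\le(4K^2W+W+1)/F^5\le K.\tag{6}$$
Suppose that $|V'|/F^5\ge K^5$, which by (2) holds on acceptance. Then the ratio of $\mu|T|$ to $|V'|/F^5$ is within $K^{-4}$ of $1$, and so
$$\big|\lambda\ln\big(|V'|/(\mu F^5)\big)-(Y-\Phi)\big|\le2\lambda K^{-4}\le K^{-2}.$$
If in addition $\Phi$ is good, then the values $k',k$ computed from $V'$ satisfy
$$k'=Y,\qquad\text{and}\qquad k=Y+b\ \text{ if }\mu\text{ matches }b.\tag{7}$$
Together with the coupling, this proves (b).

*Step 5: the posterior.* Suppose that the ideal trial is accepted. By (2), (6) and $\Lambda^{-3}\le\mu\le\Lambda^5$, we have $\Lambda/4\le|T|\le4\Lambda^{14}$. Hence $Y=\lceil\lambda\ln|T|\rceil$ lies in $[0,15L]$.

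For $0\le y\le15L$ and $g\ge0$,
$$\mathbb P(G=g,\ Y=y)=\frac{(1-\rho^{-1})\rho^{-g}}{16L}\,\mathbf 1\{g<16L-y\}.\tag{8}$$
The variable $T$ carries the same information as $(\operatorname{sgn}U,Y,\Phi)$. So, given $T$ with $Y=y$ in this range, $G$ has the law $\mathsf G_\lambda$ conditioned on $G<16L-y$. This is within $\rho^{-(16L-y)}\le1/\Lambda\le1/K$ of $\mathsf G_\lambda$. The value $V'$ and the acceptance decision are obtained from $T$ with independent randomness. The same bound therefore holds given $V'$ and acceptance.

Let $G^\circ\sim\mathsf G_\lambda$ be fresh, and replace each of the following pairs by $\bot$ when its trial is rejected:
$$(V,X-k'),\quad(V',X-k'),\quad(V',G),\quad(V',G^\circ),\quad(V,G^\circ).$$
Consecutive pairs are at distances at most $6/K$, $1/K$, $1/K$ and $6/K$. These bounds come from Step 3, equation (7), the posterior bound and Step 3 again. The distance between the first and last pairs is the expectation in (a), which proves (a).

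*Step 6: acceptance.* An honest fixed contribution has $v=1$, hence $\gamma=1$, and $\mu$ matches some $b\in[0,L)$. Suppose that $6L<Y+b\le11L$ and that $\Phi$ is good. Then $\lambda\ln(\mu|T|)\ge6L-K^{-2}$, so $\mu|T|\ge\Lambda^6/2$, and (6) gives $|V'|/F^5\ge K^5$. By (7) the ideal trial is accepted.

There are $5L$ such values of $Y$, all in $[0,15L]$. By (8) each has probability at least $(1-1/K)/(16L)$. So the real trial is accepted with probability at least
$$\tfrac5{16}(1-1/K)-7/K\ge\tfrac14 .\qquad∎$$

### A.5 Proof of Lemma 4.5

Let $a$ be the stored exponent and $a_i=a\bmod2^i$, so that $a_{i+1}=a_i+\beta_i2^i$. The $\beta_i$ are bits even for a corrupted party. Hence $g_i$ is an integer within $1$ of $F\rho^{\beta_i2^i}$.

For an honest party, $S_i$ is within $1$ of $F\rho^{a_i}$ for $i<\ell$, and within $H$ for $i=\ell$. So $|S_i|\le2K^2F$ and $|r_i|\le FH+2K^2F+1\le K^5F$.

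Now suppose that the list is short, and put $\bar S_0=F$. Then
$$v\bar r_i\equiv F(v\bar S_{i+1})-g_i(v\bar S_i)\pmod q .$$
Both sides have absolute value at most $K^7F^2<q/2$, so they are equal. With $|\bar r_i|\le4K^7F$ and $|\bar S_i|\le8K^4F$, this gives
$$|\bar S_{i+1}-\rho^{\beta_i2^i}\bar S_i|\le4K^7+8K^4\le K^8 .$$
Dividing by $\rho^{a_{i+1}}\ge1$ and summing over $i$, we get $|\bar S_\ell\,\rho^{-a}-F|\le\ell K^8\le K^9$. By Lemma 4.3, $\bar S_\ell=\bar A$. Thus $|\mu\rho^{-a}-1|\le K^{-41}$, and $|\lambda\ln\mu-a|\le2K^{-40}\le K^{-2}$. ∎

### A.6 Proof of Proposition 4.6

*The offset.* Suppose that the execution does not abort. Let $a^*$ be the stored exponent of the corrupted party, and let $V,k$ come from the accepted trial. Compute $\mu$ from the corrupted party's value $A^*$ by Lemma 4.3, compute $k'$ as in Lemma 4.4, and put
$$\sigma=a^*+k'-k .$$
After an abort, or if $A^*$ has no nonzero lift, put $\sigma=0$. Whenever the corrupted contribution is short, the stored result is $R=(X-k')+\sigma$.

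*A modified execution.* We make two changes. In every test with the honest party as prover, the box opens the masks $m_i$ in place of $cy_i+m_i$. The honest party also aborts whenever the corrupted party passes a test on a list that is not short.

Each party is the prover in at most $3s$ tests of length $9$ and one test of length $2\ell$. The masks are used nowhere else. By Lemmas 4.2, 4.3 and 4.5, the changes therefore alter the law of $(\mathsf{VIEW},R)$ by at most
$$(27s+2\ell+3s+1)/K\le35s/K .$$
They alter the laws of $(\mathsf{VIEW},G^\circ+\sigma)$ and $(\mathsf{VIEW},G^\circ)$ by no more than this.

*The law of the result.* In the modified execution, consider the moment just before $V$ is opened in some trial. The view so far determines the corrupted party's bits and contribution, and this contribution is short. The view is also independent of the honest party's bits, exponent and contribution for this trial. So Lemma 4.4 applies conditionally on the view so far.

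Everything that the adversary sees later depends on those honest values only through $V$. Thus the law of $X-k'$ given the entire view equals its law given the earlier view and $V$. Summing Lemma 4.4(a) over at most $3s$ trials gives, in the modified execution,
$$SD\big((\mathsf{VIEW},R),(\mathsf{VIEW},G^\circ+\sigma)\big)\le42s/K .$$

*When the offset vanishes.* Suppose that the modified execution does not abort. In certified mode, Lemma 4.5 shows that $\mu$ matches $a^*$. For a passive adversary, Lemma 4.3 shows the same. The integer that $\mu$ matches, if there is one, is determined before $V$ is opened. So Lemma 4.4(b), summed over the trials, gives $\mathbb P(\sigma\ne0)\le21s/K$.

Returning to the real execution, the total distance is at most $(2\cdot35+42+21)s/K=133s/K$. ∎

### A.7 Proof of Theorems 5.1 and 5.3

*Cost.* A trial takes $O(1)$ calls and rounds. Cert takes $O(\ell)$ calls and $O(1)$ rounds, since its $\ell$ products are computed in parallel, and it is run at most four times. We have $\ell=O(\log(2+\lambda s))$ and $\ell\le2s$, and there are at most $6s$ trials.

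When both parties follow the protocol, the trials are independent, and by Lemma 4.4(c) each is accepted with probability at least $1/4$. So the expected number of trials is at most $8$. The probability of running out of trials is then at most $2(3/4)^{3s}\le2/K$. All local computations take strict polynomial time.

*Simulation.* Suppose that one party is corrupted. Noise sampling does not involve the data, so the simulator runs the honest party and the box exactly as in the real protocol. For $\pi_{\rm plain}$ with an active adversary, it computes the offsets $\sigma_1,\sigma_2$ of Proposition 4.6 and puts $\sigma=\sigma_1-\sigma_2$. In all other cases it puts $\sigma=0$.

When the adversary enters its data, the simulator forwards them to the functionality, together with $\sigma$ in the case of $\mathcal F^{\hat f}_{\rm off}$. It receives $z$, presents $z+\sigma$ as the opened value, and relays the adversary's decision on delivery. After an earlier abort, it makes the functionality deliver $\bot$, using default data if necessary. The simulator is efficient and does not rewind.

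Treat the environment and the adversary together as one adversary, and apply Proposition 4.6 to the two runs of Sample in turn. This is valid because the second run does not use $R_1$. The pair consisting of the view after noise sampling and $R_1-R_2$ is then within $266s/K$ of the pair consisting of this view and $Z+\sigma$. Here $Z$ is as in Definition 2.2 and is independent of the view. If $\lambda\le1/\ln K$, the same holds with $\sigma=0$, because $\mathbb P(Z\ne0)=2/(\rho+1)\le2/K$.

Computing $f$ opens nothing. So it remains to compare $f(D)+Z\bmod q$ with $\hat f(D)$. Since $q>2f^{max}+2B$, they agree when $|Z|\le B$, and
$$\mathbb P(|Z|>B)=\frac{2\rho^{-B}}{\rho+1}\le e^{-B/\lambda}.$$

If nobody is corrupted, the simulator runs both parties during noise sampling. All that is visible of this phase is contained in the view of party 1, so the passive case of Proposition 4.6 gives the same bounds. Here, and for passive corruptions, we count running out of trials as an additional error of $2/K$. In every case the advantage of the environment is at most
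$$(266s+2)/K+e^{-B/\lambda}\le300s2^{-s}+e^{-B/\lambda}.$$

*Privacy.* With either functionality, an ideal-world adversary chooses its data and its offset before it receives anything that depends on the honest party's data. It then receives one sample of $\hat f(D)$. For each fixing of its coins, its view is a post-processing of an $(\varepsilon,0)$-SDP mechanism. Averaging over the coins preserves the defining inequality. So Definition 2.1 is satisfied when the error is negligible. ∎

### A.8 Proof of Corollary 5.2

Put $s=\min\{\lfloor\log_2(q)/300\rfloor,\ \lceil B/\lambda\rceil\}$. Since $q$ is superpolynomial and $e^{-B/\lambda}$ is negligible, $s=\omega(\log\kappa)$. For all large $\kappa$ we therefore have $s\ge10$ and $\lambda\le B\le2^s$, so Theorem 5.1 applies, and its error is negligible. Finally, $\lambda s\le B+\lambda\le2B$, so the expected number of calls is $O(\log B)$. ∎
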